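# Sharp finite element rates for $L^q$-regularization of the inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Robin coefficient of an elliptic equation is recovered by output least squares with an $H^1$-penalty and an $L^q$-penalty, $0<q<1$, on its deviation from a reference coefficient. Fan, Jiao, Lu and Sun proved that the piecewise linear discretization converges, without a rate. We determine the rate for the objective value in two and three dimensions, for fixed regularization parameters and quasi-uniform meshes, when the inaccessible boundary is a convex face and the direct problem is $H^2$-regular. For a constant reference the error is $O(h^{(2+q)/(2-q)})$ if $q<2/3$, $O(h^2|\log h|)$ if $q=2/3$, and $O(h^2)$ if $q>2/3$. These bounds are uniform in the smoothing parameter and need no assumption on the minimizers. For the unsmoothed functional we prove matching lower bounds whenever every minimizer equals the reference on a set of positive but not full measure. For a general reference in $H^2$ the sharp worst-case order is $h^{2q}$.

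**Keywords:** Inverse Robin problem, $L^q$-regularization, finite element method, error estimate, Alt–Phillips functional

**MSC 2020:** 65N21, 65N30, 49M25, 35R35

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedral domain whose boundary consists of an accessible part $\Gamma_c$ and an inaccessible part $\Gamma_i$. Let $u=u(\gamma)$ solve

$$
\begin{cases}-\nabla\cdot(\alpha\nabla u)=f&\text{in }\Omega,\\ \alpha\,\partial_nu=v&\text{on }\Gamma_c,\\ \alpha\,\partial_nu+\gamma u=\gamma u_a&\text{on }\Gamma_i.\end{cases}\tag{1.1}
$$

The inverse Robin problem asks for $\gamma$, given a noisy measurement $g^\delta$ of $u$ on $\Gamma_c$. In corrosion detection one expects $\gamma$ to differ from a known reference $\gamma^\dagger$ only on a small set. To exploit this, Fan, Jiao, Lu and Sun [7] introduced, for $q\in(0,1)$ and $\lambda,\beta>0$, the functional

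$$
J(\gamma)=F(\gamma)+\lambda\int_{\Gamma_i}|\gamma-\gamma^\dagger|^q+\frac\beta2|\gamma|^2_{H^1(\Gamma_i)},\qquad F(\gamma)=\frac12\|u(\gamma)-g^\delta\|^2_{L^2(\Gamma_c)},
$$

on the set $\mathcal A=\{\gamma\in H^1(\Gamma_i):\underline\gamma\le\gamma\le\overline\gamma\}$, where $0<\underline\gamma<\overline\gamma$.

**Problem 1.1.** Minimize $J$ over $\mathcal A$.

They smooth the $L^q$-term with a parameter $\epsilon>0$ and discretize by piecewise linear elements. Their convergence theorem [7, Theorem 3.3] states that, for fixed $\epsilon$, a subsequence of discrete minimizers converges in $L^2(\Gamma_i)$ to a minimizer as the mesh size $h$ tends to zero. Like the earlier result of Jin and Zou [10] for a quadratic penalty, it gives no rate.

Rates have since been obtained for related problems. Winkler [19] treated bilinear Robin control with a smooth cost. Burman, Cen, Jin and Zhou [4] and Burman, Knöller and Oksanen [5] estimated the reconstruction error for piecewise constant and for finite-dimensional coefficients, respectively.

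The combination of $L^q$ and Sobolev penalties was studied by Ito and Kunisch [9] and by Antil and Wachsmuth [2], with emphasis on existence, optimality conditions and algorithms. The closest error estimate we know is due to Merino and Nenjer [12]. They obtain the order $h^{1/2}$ for piecewise constant controls with a regularized $L^q$-cost and no gradient penalty, assuming a condition on the boundary of the support.

With the gradient penalty, $J$ is a perturbation of the two-phase version of the Alt–Phillips functional [1, 14]. The finite element estimates in [13, 18] for non-Lipschitz nonlinearities concern monotone equations, that is, convex energies. We know of no earlier rate for Problem 1.1.

Put

$$
\kappa=\frac2{2-q},\qquad \Lambda(t)=1+\int_t^1s^{\frac{3q}2-2}\,ds,\qquad
\rho(h)=h^2\Lambda(h^\kappa)\asymp\begin{cases}h^{\frac{2+q}{2-q}},&q<2/3,\\ h^2(1+|\log h|),&q=2/3,\\ h^2,&q>2/3.\end{cases}
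$$

Under assumptions (A1) and (A2) below, which are stronger than those of [7], we prove the following.

- If $\gamma^\dagger$ is constant, as in all experiments of [7], the discretization error in the objective value is at most $C\rho(h)$, uniformly in $\epsilon\in[0,1]$ (Theorem 3.4). Minimizers may be nonunique, may touch the box constraints and may lie on both sides of $\gamma^\dagger$. No second-order condition and no regularity of the support is assumed.
- If in addition every minimizer of $J$ equals $\gamma^\dagger$ on a set of positive but not full measure, then for small $h$ every admissible finite element function exceeds the minimum of $J$ by at least $c\rho(h)$ (Theorem 4.1).
- For general $\gamma^\dagger\in H^2(\Gamma_i)$ the error is at most $Ch^{2q}$, uniformly in $\epsilon$, and this order is attained (Theorem 3.4 and Example 5.2).

The subsequential convergence of the discrete minimizers holds strongly in $H^1(\Gamma_i)$. A rate for the coefficients themselves is obtained only under a growth condition (Corollary 3.5).

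The threshold $2/3$ comes from the profile $\operatorname{dist}^\kappa$ at the edge of the support, which lies in $H^2$ exactly when $q>2/3$. The main step is a sharp $H^2$-estimate that does not require this profile to be known. It starts from the stability inequality of Sternberg and Zumbrun [16]; see [6, 11] for stability inequalities in the one-phase Alt–Phillips problem. We combine it with two integral identities whose leading curvature terms cancel.

Section 2 contains this estimate. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 gives two examples.

We now fix the assumptions and notation.

**(A1)** $\Gamma_i$ is a convex face of $\Omega$ (a side if $d=2$). The conductivity $\alpha$ is Lipschitz and bounded below by a positive constant. Moreover $f\in L^2(\Omega)$, $u_a\in H^{1/2}(\Gamma_i)\cap L^\infty(\Gamma_i)$ and $\gamma^\dagger\in\mathcal A\cap H^2(\Gamma_i)$. The functions $v$ and $g^\delta$ belong to $H^{1/2}$ on each face of $\Gamma_c$.

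**(A2)** A weak solution of the Neumann problem for the Laplacian in $\Omega$, with source in $L^2$ and flux in $H^{1/2}$ on each face, belongs to $H^2(\Omega)$, with the corresponding estimate.

Assumption (A2) holds for convex polygons [8] and, by reflection, for rectangular boxes. We identify $\Gamma_i$ with an open convex set $G\subset\mathbb R^N$, $N=d-1$, with outer normal $\nu$, and write $\|\cdot\|$ for the norm of $L^2(G)$. Positive constants $c,C$ may depend on the data, on $q,\lambda,\beta$ and on the mesh regularity, but not on $h$ or $\epsilon$. We write $A\asymp B$ if $cA\le B\le CA$. All minimizers are global.

## 2 $L^q$-regularization

The smoothed problem of [7] reads as follows. We allow $\epsilon=0$, so that $J^0=J$.

**Problem 2.1.** For $\epsilon\in[0,1]$, minimize over $\mathcal A$

$$
J^\epsilon(\gamma)=F(\gamma)+\lambda\int_G\big((\gamma-\gamma^\dagger)^2+\epsilon^2\big)^{q/2}+\frac\beta2\|\nabla\gamma\|^2 .
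$$

We denote the infimum by $J^\epsilon_*$ and put $J_*=J^0_*$. Note that

$$
|J^\epsilon-J^{\epsilon'}|\le\lambda|G|\,|\epsilon-\epsilon'|^q.\tag{2.1}
$$

Let $a_\gamma(u,\phi)=\int_\Omega\alpha\nabla u\cdot\nabla\phi+\int_G\gamma u\phi$. Define the adjoint state $p(\gamma)$ by

$$
a_\gamma(p(\gamma),\phi)=\int_{\Gamma_c}(u(\gamma)-g^\delta)\phi\qquad\text{for all }\phi\in H^1(\Omega),
$$

and put $\psi(\gamma)=(u_a-u(\gamma))p(\gamma)$ on $G$. The first two lemmas are standard.

**Lemma 2.2.** *The functions $u(\gamma)$ and $p(\gamma)$ are bounded in $H^1(\Omega)\cap L^\infty(\Omega)$, uniformly in $\gamma\in\mathcal A$. If $\gamma,\gamma+e\in\mathcal A$, then $\|\psi(\gamma+e)-\psi(\gamma)\|\le C\|e\|$ and*

$$
\Big|F(\gamma+e)-F(\gamma)-\int_G\psi(\gamma)e\Big|\le C\|e\|^2,\qquad |F(\gamma+e)-F(\gamma)|\le C\|e\|_{L^1(G)}.\tag{2.2}
$$

*Proof.* The forms $a_\gamma$ are uniformly coercive. The sources lie in $L^2(\Omega)$, the boundary data lie in $L^4(\partial\Omega)$, and $d\le3$. Stampacchia's truncation argument [15, Chapter 4] therefore gives the uniform bounds, first for $u$ and then for $p$.

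The difference $z=u(\gamma+e)-u(\gamma)$ satisfies $a_\gamma(z,\phi)=\int_Ge\,(u_a-u(\gamma+e))\phi$, so $\|z\|_{H^1(\Omega)}\le C\|e\|$. The difference of the adjoint states is estimated in the same way, which proves the claim on $\psi$. Taking $\phi=p(\gamma)$ gives

$$
F(\gamma+e)-F(\gamma)=\int_G\psi(\gamma)e-\int_Ge\,z\,p(\gamma)+\tfrac12\|z\|^2_{L^2(\Gamma_c)}.
$$

This proves the first inequality in (2.2). The second follows because $\psi(\gamma)$ and $e$ are uniformly bounded. □

**Lemma 2.3.** *Every minimizing sequence of Problem 2.1 has a subsequence converging strongly in $H^1(G)$ to a minimizer.*

*Proof.* A subsequence converges weakly in $H^1$ and strongly in $L^2$. The first two terms of $J^\epsilon$ are continuous in $L^2$, and the third is weakly lower semicontinuous. Hence the limit is a minimizer and the third term converges as well. This gives strong convergence. □

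We next study a local functional with a smooth potential. Fix $t\in(0,1]$ and write $\langle s\rangle=|s|+t$. Let $V\in C^2(\mathbb R)$ be even, with $V(0)=0$ and

$$
V'(s)\asymp s\langle s\rangle^{q-2}\quad(s\ge0),\qquad |V''|\le Ct^{q-2}.\tag{2.3}
$$

For $L\ge1$ and $\varphi\in L^\infty(G)$ put

$$
E_V(\gamma)=\int_G\tfrac12|\nabla\gamma|^2+V(w)+\tfrac L2w^2+\varphi w,\qquad w=\gamma-\gamma^\dagger .
$$

Let $D(t)=\Lambda(t)$ if $\gamma^\dagger$ is constant, and $D(t)=t^{q-1}$ otherwise.

**Theorem 2.4.** *The functional $E_V$ has a minimizer $\gamma$ over $\mathcal A$ such that $\gamma\in H^2(G)$, $\partial_\nu\gamma=0$ and*

$$
\|\Delta\gamma-V'(w)\|_{L^\infty(G)}\le C,\qquad \|w\|^2_{H^2(G)}+\|V'(w)\|^2\le C\,D(t).\tag{2.4}
$$

*The constant depends on $L$, $\|\varphi\|_{L^\infty}$ and the constants in (2.3), but not on $t$.*

The proof uses a classical identity; compare [8, Chapter 4].

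**Lemma 2.5.** *If $N=2$ and $Z\in H^1(G)^2$ satisfies $Z\cdot\nu=0$ on $\partial G$, then $\int_G\det\nabla Z=0$.*

*Proof.* Suppose first that $Z$ is smooth and vanishes near the vertices. Then $2\int_G\det\nabla Z=\int_{\partial G}(Z_1\,dZ_2-Z_2\,dZ_1)$. This is zero because on each side $Z$ is parallel to a fixed vector.

Such fields are dense among the tangential fields in $H^1$. Indeed, replace $Z$ by the bounded field $Z/\max\{1,|Z|/k\}$ and multiply by logarithmic cutoffs at the vertices. Then localize and mollify, reflecting the tangential component evenly and the normal component oddly across each side. □

*Proof of Theorem 2.4.* **Step 1: penalization.** Choose a convex $B\in C^2(\mathbb R)$ that vanishes exactly on $[\underline\gamma,\overline\gamma]$, with $B''$ bounded and $B'(s)\to\pm\infty$ as $s\to\pm\infty$. For $k\ge1$ let $\gamma=\gamma_k$ minimize $E_V(\gamma)+k\int_GB(\gamma)$ over $H^1(G)$. Then

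$$
\Delta\gamma=V'(w)+R,\qquad\partial_\nu\gamma=0,\qquad R:=Lw+kB'(\gamma)+\varphi .\tag{2.5}
$$

Since $G$ is convex, $\gamma\in H^2(G)$ and $|\gamma|_{H^2}\le C\|\Delta\gamma\|$; see [8, Section 3.2].

Choose $s_k>\overline\gamma$ with $kB'(s_k)=\|\varphi\|_{L^\infty}+1$. Where $\gamma>s_k$ we have $w>0$, so the right-hand side of the equation is at least $1$. Testing with $(\gamma-s_k)_+$ gives $\gamma\le s_k$, and $s_k\to\overline\gamma$. The same argument applies from below. Thus $|w|+|R|\le C$, uniformly in $k$ and $t$.

Next test (2.5) with $\zeta=\max\{-1,\min\{1,w/r\}\}$ for $r>0$, as in [2, Lemma 5.9]. Integration by parts gives

$$
\int_G\nabla\gamma\cdot\nabla\zeta\ge\int_G\nabla\gamma^\dagger\cdot\nabla\zeta\ge-C\|\gamma^\dagger\|_{H^2}.
$$

Letting $r\to0$, we obtain

$$
\|V'(w)\|_{L^1}+\|\Delta\gamma\|_{L^1}\le C.\tag{2.6}
$$

It suffices to prove, uniformly in $k$, that

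$$
\|V'(w)\|^2\le C\,D(t).\tag{2.7}
$$

Indeed, (2.4) then holds for $\gamma_k$. A subsequence converges weakly in $H^2$, strongly in $H^1$ and uniformly. Its limit lies in $\mathcal A$ and satisfies (2.4) and the boundary condition. It is a minimizer because $E_V(\gamma_k)\le\inf_{\mathcal A}E_V$.

Since $|V'|\le Ct^{q-1}$, estimate (2.6) gives (2.7) for nonconstant $\gamma^\dagger$. From now on $\gamma^\dagger$ is constant, so that $\Delta w=V'(w)+R$ and $\partial_\nu w=0$.

**Step 2: the stability inequality.** Put $y=|\nabla w|\in H^1(G)$. Where $y>0$, let $w_{ij}$ be the entries of $D^2w$ in an orthonormal frame whose first vector is $\nabla w/y$. On $\{y=0\}$ we have $D^2w=0$ almost everywhere, and we set $w_{ij}=0$. If $N=1$ we set $w_{12}=w_{22}=0$. We claim that

$$
\int_G w_{12}^2+w_{22}^2\le C.\tag{2.8}
$$

Let $N=2$; we follow [16]. With $U(s)=V(s)+\frac L2s^2+kB(\gamma^\dagger+s)$, the equation reads $\Delta w=U'(w)+\varphi$. The second variation in the direction $y$ is nonnegative, so

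$$
0\le\int_G|\nabla y|^2+U''(w)|\nabla w|^2=\int_G|\nabla y|^2-(\Delta w)^2+\varphi\,\Delta w .
$$

Lemma 2.5 with $Z=\nabla w$ gives $\int_G(\Delta w)^2=\int_G|D^2w|^2$. Since $|D^2w|^2-|\nabla y|^2=w_{12}^2+w_{22}^2$, the claim follows from (2.6).

**Step 3: weights.** Write $\Lambda=\Lambda(t)$ and define

$$
\sigma(s)=\sqrt{2V(s)+t^q},\qquad m(s)=\frac1\Lambda\int_0^s\langle r\rangle^{\frac{3q}2-2}dr,\qquad P(s)=\int_0^s\frac{m(r)}{\sigma(r)}\,dr .
$$

Then $\sigma\sigma'=V'$, $\sigma\asymp\langle s\rangle^{q/2}$ and $\sigma|V'|\asymp|s|\langle s\rangle^{3q/2-2}$. On the bounded range of $w$ we have

$$
\min\Big\{m'\sigma,\frac{mV'}\sigma\Big\}\ge\frac c\Lambda\,(V')^2,\tag{2.9}
$$

$$
|m|\le C\sigma|V'|,\qquad P|V'|\le C|m|\sigma,\qquad 0\le P\le C\sigma^2.\tag{2.10}
$$

For (2.9), note that $\Lambda m'\sigma\asymp\langle s\rangle^{2q-2}$. Also $\Lambda|m|\ge|s|\langle s\rangle^{3q/2-2}$, because the integrand defining $m$ decreases in $|r|$.

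The first bound in (2.10) is immediate for $|s|\le t$. For $|s|>t$ we have $\sigma|V'|\asymp\langle s\rangle^{3q/2-1}$. If $q>2/3$, integration gives $|m|\le C\langle s\rangle^{3q/2-1}$. If $q\le2/3$, then $|m|\le C$ by the definition of $\Lambda$, while $\langle s\rangle^{3q/2-1}\ge c$. The other two bounds follow from the first, from $P\le C|m|\langle s\rangle^{1-q/2}$ and from $|V'|\le C\langle s\rangle^{q-1}$.

**Step 4: two identities.** Below, $\sigma,m,P,V'$ and their derivatives are evaluated at $w$. Put

$$
Q=\sigma^2+y^2,\qquad\omega=\frac{\sigma^2-y^2}{Q}\in(-1,1],\qquad X=\frac{m\sigma}{Q}\nabla w,\qquad Z=\operatorname{sign}(w)\sqrt{\frac{2P}{Q}}\,\nabla w .
$$

The function $\operatorname{sign}(s)\sqrt{2P(s)}$ is $C^1$, because $P\in C^2$, $P(0)=P'(0)=0$ and $P''(0)>0$. Hence $X$ and $Z$ are $H^1$ fields, and both are tangential on $\partial G$. Therefore $\int_G\operatorname{div}X=0$ and, if $N=2$, $\int_G\det\nabla Z=0$.

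By the chain rule,

$$
\operatorname{div}X=\frac{(m\sigma)'y^2+m\sigma\Delta w}{Q}-\frac{2m\sigma y^2(V'+w_{11})}{Q^2}.
$$

Insert $\Delta w=V'+R$ and $w_{11}=V'+R-w_{22}$, and use $2\sigma^2/Q=1+\omega$ and $2y^2/Q=1-\omega$. This gives

$$
\operatorname{div}X=\frac{m'\sigma}2(1-\omega)+\frac{mV'}\sigma\omega^2+\frac m{2\sigma}\Big(\omega(1+\omega)R+(1-\omega^2)w_{22}\Big).\tag{2.11}
$$

Now let $N=2$, and regard $\Theta=|Z|^2/2=Py^2/Q$ as a function of $w$ and $y$. Since $Z$ is parallel to $\nabla w$, a computation in the frame of Step 2 gives, where $y>0$,

$$
\det\nabla Z=\partial_w\Theta\;w_{22}+\frac{\partial_y\Theta}{y}\,(w_{11}w_{22}-w_{12}^2).
$$

Here $\partial_w\Theta=my^2/(\sigma Q)-2PV'y^2/Q^2$ and $\partial_y\Theta/y=2P\sigma^2/Q^2$. Consequently

$$
\det\nabla Z=\frac m{2\sigma}(1-\omega)w_{22}+\frac{PV'}{\sigma^2}\omega(1+\omega)w_{22}+\frac{P(1+\omega)^2}{2\sigma^2}\big(Rw_{22}-w_{22}^2-w_{12}^2\big).\tag{2.12}
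$$

Both (2.11) and (2.12) also hold almost everywhere on $\{y=0\}$.

Subtract (2.12) from (2.11) and integrate; if $N=1$, integrate (2.11) alone. Since $(1-\omega^2)-(1-\omega)=\omega(1-\omega)$, the remaining multiple of $mw_{22}/\sigma$ carries a factor $\omega$. By (2.10),

$$
\int_G\frac{m'\sigma}2(1-\omega)+\frac{mV'}\sigma\omega^2\le C\int_G\frac{|m|}\sigma|\omega|\,(|R|+|w_{22}|)+C\int_G\big(R^2+w_{12}^2+w_{22}^2\big).
$$

By (2.10) we also have $(m/\sigma)^2\le CmV'/\sigma$. Young's inequality and (2.8) therefore show that the left-hand side is at most $C$. Finally, $\frac12(1-\omega)+\omega^2\ge\frac7{16}$, so (2.9) yields $\|V'(w)\|^2\le C\Lambda$. This is (2.7). □

## 3 Finite element approximation

Take a shape-regular, quasi-uniform family of simplicial triangulations of $\Omega$ with maximal diameter $h\le1$. Let $V_h$ be the space of continuous piecewise linear functions, $V_{h,\Gamma_i}$ its trace on $\Gamma_i$, and $\mathcal A_h=\mathcal A\cap V_{h,\Gamma_i}$. Let $u_h(\gamma)\in V_h$ be the Galerkin approximation of $u(\gamma)$, and put $F_h(\gamma)=\frac12\|u_h(\gamma)-g^\delta\|^2_{L^2(\Gamma_c)}$. As in [7], all integrals are evaluated exactly.

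**Problem 3.1.** Minimize over $\mathcal A_h$

$$
J^{\epsilon,h}(\gamma_h)=F_h(\gamma_h)+\lambda\int_G\big((\gamma_h-\gamma^\dagger)^2+\epsilon^2\big)^{q/2}+\frac\beta2\|\nabla\gamma_h\|^2 .
$$

A minimizer exists because $\mathcal A_h$ is compact.

**Lemma 3.2.** *On every $H^1$-bounded subset of $\mathcal A$ we have $|F_h-F|\le Ch^2$.*

*Proof.* The space $H^{1/2}\cap L^\infty$ is an algebra. Hence, by Lemma 2.2, the fluxes of $u=u(\gamma)$ and $p=p(\gamma)$ are bounded in $H^{1/2}$ on each face. Since $\alpha$ is Lipschitz, (A2) bounds $u$ and $p$ in $H^2(\Omega)$. Céa's lemma gives $\|u-u_h\|_{H^1(\Omega)}\le Ch$. If $p_h$ is the nodal interpolant of $p$, Galerkin orthogonality gives

$$
F_h(\gamma)-F(\gamma)=a_\gamma(p-p_h,u_h-u)+\tfrac12\|u_h-u\|_{L^2(\Gamma_c)}^2=O(h^2).\qquad\square
$$

From now on, elements and nodes belong to the induced mesh of $G$, and $I_h$ denotes nodal interpolation on $G$. We use the standard interpolation and inverse estimates [3]. Small nonzero values are expensive in the $L^q$-term, so we threshold the interpolant.

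**Lemma 3.3.** *Let $t=h^\kappa$, let $V$ satisfy (2.3), and let $w\in H^2(G)$. Put $S^2=|w|_{H^2}^2+\|V'(w)\|^2$. There is $w_h\in V_{h,\Gamma_i}$, whose value at each node $x$ is $w(x)$ or $0$, such that*

$$
\|w-w_h\|+h\|\nabla(w-w_h)\|\le Ch^2S,\qquad t^q\,\big|\{0<|w_h|<t\}\big|\le Ch^2S^2 .
$$

*Proof.* Note that $t^{2-q}=h^2$. Set $w_h(x)=0$ if $|w|\le t$ on all elements containing the node $x$, and $w_h(x)=w(x)$ otherwise. By local norm equivalence and (2.3),

$$
\|w_h-I_hw\|^2\le C\int_{\{|w|\le t\}}|I_hw|^2\le C\|I_hw-w\|^2+Ct^{4-2q}\|V'(w)\|^2\le Ch^4S^2 .
$$

The inverse inequality completes the proof of the first estimate.

Let $T$ be an element on which $w_h\not\equiv0$. Let $G_T$ be the intersection of $G$ with a ball of radius $3h$ centered in $T$. This set is convex and covers all elements touching $T$, so $\sup_{G_T}|w|>t$. The sets $G_T$ have bounded overlap. It therefore suffices to prove

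$$
t^q\,\big|T\cap\{|w_h|<t\}\big|\le Ch^2\int_{G_T}|D^2w|^2+V'(w)^2.\tag{3.1}
$$

By the Bramble–Hilbert lemma there is an affine function $\ell$ with

$$
\|w-\ell\|_{L^\infty(G_T)}\le Ch^{2-N/2}|w|_{H^2(G_T)}.
$$

If the left-hand side exceeds $t/8$, then $t^qh^N\le Ch^2|w|^2_{H^2(G_T)}$, and (3.1) holds.

Otherwise $|w_h-\ell|\le2t$ at the vertices of $T$, hence on $T$. Thus $|\ell|\le3t$ on $T\cap\{|w_h|<t\}$. The maximum $M$ of $|\ell|$ on $\overline{G_T}$ is at least $7t/8$; let it be attained at $x_0$. Put $\theta=1/8$ if $M\le8t$, and $\theta=1-4t/M$ otherwise.

In both cases $\theta\ge1/8$, and the homothety $x\mapsto x_0+\theta(x-x_0)$ maps $G_T\cap\{|\ell|\le3t\}$ into $G_T\cap\{t/4\le|\ell|\le8t\}$. On the latter set $t/8\le|w|\le9t$, so $|V'(w)|\ge ct^{q-1}$. Hence

$$
\big|T\cap\{|w_h|<t\}\big|\le Ct^{2-2q}\int_{G_T}V'(w)^2,
$$

which gives (3.1). □

We can now prove the main result.

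**Theorem 3.4.** *Assume (A1) and (A2). Let $\epsilon\in[0,1]$, let $\gamma_h$ be any minimizer of Problem 3.1, and put*

$$
\operatorname{err}(h,\epsilon)=\big|J^{\epsilon,h}(\gamma_h)-J^\epsilon_*\big|+\big(J^\epsilon(\gamma_h)-J^\epsilon_*\big).
$$

*(i) If $\gamma^\dagger$ is constant, then*

$$
\operatorname{err}(h,\epsilon)\le Ch^2\Lambda\big(\max\{\epsilon,h^\kappa\}\big)\le C\rho(h).
$$

*(ii) For general $\gamma^\dagger\in\mathcal A\cap H^2(\Gamma_i)$, we have $\operatorname{err}(h,\epsilon)\le Ch^{2q}$.*

*The constants are independent of $h$ and $\epsilon$.*

*Proof.* **Step 1: reduction to a local functional.** Let $\gamma^\epsilon$ minimize $J^\epsilon$, and put

$$
W(s)=\frac\lambda\beta\big((s^2+\epsilon^2)^{q/2}-\epsilon^q\big).
$$

Take $L$ large, independently of $\epsilon$, and let $\varphi=\psi(\gamma^\epsilon)/\beta-L(\gamma^\epsilon-\gamma^\dagger)$. Then $\|\varphi\|_{L^\infty}\le C$. Define $E_W$ like $E_V$, with $W$ in place of $V$. The first inequality in (2.2) gives

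$$
J^\epsilon(\gamma)-J^\epsilon_*\le\beta\big(E_W(\gamma)-E_W(\gamma^\epsilon)\big)\qquad\text{for all }\gamma\in\mathcal A.\tag{3.2}
$$

**Step 2: a smooth potential below $W$.** Let $t=\max\{\epsilon,h^\kappa\}$, so that $t^{q-2}\le h^{-2}$. If $t=\epsilon$, then $V=W$ satisfies (2.3).

If $t>\epsilon$, fix a smooth even function $\chi$ that is nondecreasing on $[0,\infty)$, equals $0$ on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. Put

$$
V(s)=\chi(s/t)W(s)+\big(1-\chi(s/t)\big)\mu s^2,\qquad\mu=W(t)/t^2\asymp t^{q-2}.
$$

Since $W$ is a concave function of $s^2$ with $W(0)=0$, we have $\mu s^2\le W(s)$ for $|s|\le t$. Thus the term of $V'$ containing $\chi'$ has the sign of $s$, and (2.3) follows. Moreover,

$$
0\le W-V\le Ct^q\,\mathbf 1_{\{0<|s|<t\}}.\tag{3.3}
$$

Since $|W'|+|V'|\le C|s|^{q-1}$, the function $W-V$ is Hölder continuous with exponent $q$, uniformly in $t$ and $\epsilon$.

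**Step 3: a discrete competitor.** Let $\gamma=\gamma^\dagger+w$ be the minimizer from Theorem 2.4. Then $E_V(\gamma)\le E_V(\gamma^\epsilon)\le E_W(\gamma^\epsilon)$. Put $w_h=I_hw$ if $t=\epsilon$, and take $w_h$ from Lemma 3.3 otherwise. Each nodal value of $\tilde\gamma_h=I_h\gamma^\dagger+w_h$ is a value of $\gamma$ or of $\gamma^\dagger$, so $\tilde\gamma_h\in\mathcal A_h$.

By (2.4), the difference $e=\tilde\gamma_h-\gamma$ satisfies $\|e\|+h\|\nabla e\|\le Ch^2D(t)^{1/2}$. Taylor's formula and $\partial_\nu\gamma=0$ give

$$
E_V(\tilde\gamma_h)-E_V(\gamma)\le\int_G\big(-\Delta\gamma+V'(w)+Lw+\varphi\big)e+\tfrac12\|\nabla e\|^2+Ch^{-2}\|e\|^2\le Ch^2D(t).
$$

Here we used $D(t)\ge1$ and the fact that the bracket is bounded, by (2.4).

If $t=\epsilon$, then $E_W=E_V$. Otherwise (3.3), Lemma 3.3 and the Hölder continuity of $W-V$ give

$$
E_W(\tilde\gamma_h)-E_V(\tilde\gamma_h)\le\int_G(W-V)(w_h)+C\int_G|I_h\gamma^\dagger-\gamma^\dagger|^q\le Ch^2D(t)+Ch^{2q}|\gamma^\dagger|_{H^2}^q .
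$$

By (3.2) we conclude that

$$
J^\epsilon(\tilde\gamma_h)-J^\epsilon_*\le C r_h,\qquad r_h:=h^2D(t)+h^{2q}|\gamma^\dagger|^q_{H^2}.
$$

In case (i), $r_h=h^2\Lambda(t)$. In general $h^2D(t)\le Ch^2t^{q-1}\le Ch^\kappa\le Ch^{2q}$, because $\kappa\ge2q$. Hence $r_h\le Ch^{2q}$.

**Step 4: conclusion.** The estimate of Step 3 bounds $\tilde\gamma_h$ in $H^1(G)$. The inequality $J^{\epsilon,h}(\gamma_h)\le J^{\epsilon,h}(I_h\gamma^\dagger)\le C$ does the same for $\gamma_h$. Applying Lemma 3.2 to both, we obtain

$$
J^\epsilon_*\le J^\epsilon(\gamma_h)\le J^{\epsilon,h}(\gamma_h)+Ch^2\le J^{\epsilon,h}(\tilde\gamma_h)+Ch^2\le J^\epsilon_*+Cr_h .
$$

Both assertions follow. □

**Corollary 3.5.** *Assume (A1) and (A2). Let $r(h)=\rho(h)$ if $\gamma^\dagger$ is constant, and $r(h)=h^{2q}$ otherwise. Let $\gamma_h^\epsilon$ be a minimizer of Problem 3.1, and let $\mathcal M^\epsilon$ be the set of minimizers of Problem 2.1.*

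*(a) We have $0\le J(\gamma_h^\epsilon)-J_*\le C(r(h)+\epsilon^q)$.*

*(b) If $h_k\to0$ and $\epsilon_k\to\epsilon\in[0,1]$, then every subsequence of $\gamma_{h_k}^{\epsilon_k}$ has a further subsequence converging strongly in $H^1(\Gamma_i)$ to an element of $\mathcal M^\epsilon$.*

*(c) Fix $\epsilon$. Suppose that, for some $s>0$, we have $J^\epsilon(\gamma)-J^\epsilon_*\ge c\operatorname{dist}_{L^2}(\gamma,\mathcal M^\epsilon)^s$ for all $\gamma\in\mathcal A$ in an $H^1$-neighborhood of $\mathcal M^\epsilon$. Then $\operatorname{dist}_{L^2}(\gamma^\epsilon_h,\mathcal M^\epsilon)=O(r(h)^{1/s})$ as $h\to0$.*

*Proof.* Part (a) follows from Theorem 3.4 and (2.1). The same two facts show that the sequence in (b) is minimizing for $J^\epsilon$, so Lemma 2.3 applies. By (b), the growth condition applies to $\gamma_h^\epsilon$ for small $h$, which gives (c). □

**Remark 3.6.** Assumption (A2) entered only through Lemma 3.2. Without it, Theorem 3.4 holds with the additional term $C\sup|F_h-F|$, where the supremum is taken over a fixed $H^1$-bounded subset of $\mathcal A$.

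## 4 Optimality of the rate

The order $\rho(h)$ is attained by every problem with a constant reference whose minimizers are all sparse and nontrivial. The proof uses the element and facet bubbles familiar from a posteriori error analysis [17].

**Theorem 4.1.** *Assume (A1) and let $\gamma^\dagger$ be constant. Suppose that every minimizer $\gamma^*$ of Problem 1.1 satisfies*

$$
0<\big|\{\gamma^*=\gamma^\dagger\}\big|<|\Gamma_i|.\tag{4.1}
$$

*Then there are $c,h_0>0$ such that*

$$
J(\gamma_h)-J_*\ge c\,\rho(h)\qquad\text{for all }h\le h_0\text{ and all }\gamma_h\in\mathcal A_h .
$$

*If (A2) also holds and $\epsilon^q\le\rho(h)$, then the minimizers of Problem 3.1 satisfy $J(\gamma^\epsilon_h)-J_*\asymp\rho(h)$ for $h\le h_0$.*

*Proof.* The last assertion follows from the first and Corollary 3.5 (a).

Suppose that the first assertion fails. Write $t=h^\kappa$ and $\Lambda=\Lambda(t)$. Along a sequence $h\to0$ there are $\gamma_h=\gamma^\dagger+z\in\mathcal A_h$ with

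$$
\eta:=J(\gamma_h)-J_*=o(h^2\Lambda).
$$

By Lemma 2.3 we may assume that $z\to w^*$ in $H^1(G)$, where $\gamma^\dagger+w^*$ is a minimizer.

For $\zeta\in H^1(G)$, truncate $\gamma_h+\zeta$ to $[\underline\gamma,\overline\gamma]$. This increases neither of the two penalties, nor the pointwise distance to $\gamma_h$. Hence (2.2) gives

$$
-\eta\le\beta\int_G\Big(\nabla z\cdot\nabla\zeta+\tfrac12|\nabla\zeta|^2\Big)+\lambda\int_G\big(|z+\zeta|^q-|z|^q\big)+C\|\zeta\|_{L^1}.\tag{4.2}
$$

For an element $T$ put $H_T=\max_T|z|$. Let $a_T=H_T^{q-1}$ if $H_T\ge t$, and $a_T=0$ otherwise. Since $z$ is affine on $T$, we have $|z|\ge H_T/2$ on a fixed fraction of $T$, and $|T\cap\{|z|<sH_T\}|\le Cs|T|$ for $s>0$. Let $b_T$ be the element bubble, with maximum $1$. If $H_T>0$, it follows that

$$
\int_Tb_T|z|^q\ge ch^NH_T^q,\qquad\int_T|z|^{q-1}\le Ch^NH_T^{q-1}.\tag{4.3}
$$

For fixed $r>0$, the elements on which $z$ oscillates by more than $r$ have total measure at most

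$$
h^2r^{-2}\|\nabla z\|^2=o(1).\tag{4.4}
$$

**Step 1: element bubbles.** Let $\theta\in(0,1)$ and $a_0>0$. In (4.2) take $\zeta=-\theta h^2H_T^{q-2}b_Tz$ on the elements with $a_T\ge a_0$, and $\zeta=0$ elsewhere. On these elements $h^2H_T^{q-2}\le1$. Also $\int_G\nabla z\cdot\nabla\zeta=0$. Using $(1-s)^q\le1-qs$ and (4.3), we get

$$
-\eta\le h^{N+2}\sum_{a_T\ge a_0}\big(-c\theta a_T^2+C\theta^2a_T^2+C\theta a_T\big).
$$

Fix $\theta$ small and $a_0$ large. Then

$$
\sum_{a_T\ge a_0}h^Na_T^2\le C\frac\eta{h^2},\qquad\sum_Th^Na_T^2\le C\Big(1+\frac\eta{h^2}\Big).\tag{4.5}
$$

This settles the case $q>2/3$, in which $\eta=o(h^2)$. Choose $r>0$ with $(2r)^{q-1}\ge a_0$ and $|\{|w^*|>r\}|>0$. The essential range of an $H^1$ function on a connected open set has no gaps. By (4.1), the set $\{r/2<|w^*|<r\}$ therefore has positive measure. By convergence in measure and (4.4), the elements with $r/2\le H_T\le2r$ have total measure at least $c$ for small $h$. This contradicts the first inequality in (4.5).

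From now on $q\le2/3$. Then $\Lambda\to\infty$, so $1+\eta/h^2=o(\Lambda)$.

**Step 2: many elements have $H_T<t$.** Take $\zeta=-\max\{-t/2,\min\{t/2,z\}\}$ in (4.2). The gradient term is nonpositive, and $\eta\le Ch^2\Lambda\le Ct$. By concavity,

$$
\int_{\{|z|\ge t/2\}}|z|^{q-1}\le C(1+\eta/t)\le C .
$$

Hence $\sum_Th^Na_T\le C$. In particular, the elements with $t\le H_T\le2r$ have total measure at most $Cr^{1-q}$. By (4.4), those with $H_T\le2r$ have total measure at least $|\{w^*=0\}|-o(1)$. Using (4.1), we can thus fix $r>0$ so that, for small $h$,

$$
\sum_{H_T<t}|T|\ge c,\qquad\sum_{H_T\ge r}|T|\ge c.\tag{4.6}
$$

**Step 3: jumps of the gradient.** Put

$$
\tau=t^{q/2}=t/h,\qquad x_T=\max\big\{H_T^{q/2},\,|\nabla z|_T|\big\}.
$$

Note that $h\tau^{1-2/q}=1$. By the inverse inequality, $H_T<t$ implies $x_T\le C_0\tau$. Let $K\ge\max\{4,2C_0\}$. Let $\mathcal E$ be the set of interior facets $e=T\cap T'$, labelled so that $x_T\ge x_{T'}$, for which $x_T>K\tau$. Let $j_e$ be the modulus of the jump of $\nabla z$ across $e$; this jump is normal to $e$.

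For $e\in\mathcal E$ we have $H_T\ge t$, and

$$
x_T-x_{T'}\le j_e+hx_T^{2-2/q},\qquad x_T^{2-2/q}\le a_T.\tag{4.7}
$$

The second inequality follows from $H_T\le x_T^{2/q}$. The first is clear if $x_T=|\nabla z|_T|$. Otherwise $H_T=x_T^{2/q}$ and $H_{T'}\ge H_T-hx_T$, so that

$$
x_{T'}\ge x_T(1-hx_T/H_T)_+^{q/2}\ge x_T-hx_T^{2-2/q}.
$$

Let $b_e$ be the facet bubble with maximum $1$, which is the hat function if $N=1$. With a new parameter $\theta\in(0,1)$, take $\zeta=\theta h\sum_{e\in\mathcal E}\pm j_eb_e$. Elementwise integration by parts shows that the signs can be chosen so that

$$
\int_G\nabla z\cdot\nabla\zeta\le-c\theta\sum_{e\in\mathcal E}h^Nj_e^2 .
$$

Let $A_T$ be the sum of $\theta hj_e$ over the facets $e\in\mathcal E$ of $T$, so that $|\zeta|\le A_T$ on $T$. We claim that, if $K\ge4/\theta$, every element satisfies

$$
\int_T\big(|z+\zeta|^q-|z|^q\big)\le Ch^N\big(A_Ta_T+h^{-2}A_T^2\big).
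$$

If $H_T\ge t$, this follows from concavity and (4.3). Now consider an element $T'$ with $H_{T'}<t$ that has a facet $e=T\cap T'$ in $\mathcal E$. Then $x_{T'}\le x_T/2$ and $hx_T^{2-2/q}\le K^{1-2/q}x_T\le x_T/4$. By (4.7), $j_e\ge K\tau/4$, whence $A_{T'}\ge t$. On $T'$ the integrand is therefore at most $A_{T'}^q\le h^{-2}A_{T'}^2$. On all remaining elements $\zeta=0$. This proves the claim.

Now (4.2) and Young's inequality give

$$
-\eta\le-(c\theta-C\theta^2)\sum_{e\in\mathcal E}h^Nj_e^2+Ch^2\sum_Th^N(1+a_T^2),
$$

with constants independent of $\theta$ and $K$. Fix $\theta$ small, and then fix $K\ge\max\{4/\theta,2C_0\}$. With (4.5) we obtain

$$
\sum_{e\in\mathcal E}h^{N-2}j_e^2+\sum_Th^Na_T^2=o(\Lambda).\tag{4.8}
$$

**Step 4: the cost of the transition.** Define $\Phi(x)=\int_{K\tau}^x\xi^{2-2/q}\,d\xi$ for $x\ge K\tau$, and $\Phi(x)=0$ otherwise. Let $\Psi$ be the function equal to $\Phi(x_T)$ on each element $T$. It jumps only across facets in $\mathcal E$, where

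$$
\Phi(x_T)-\Phi(x_{T'})\le C\big(h^{-1}j_e^2+ha_T^2\big).\tag{4.9}
$$

Indeed, if $x_{T'}\ge x_T/2$, the left-hand side is at most $C(x_T-x_{T'})x_T^{2-2/q}$. If $x_{T'}<x_T/2$, we use $\xi^{2-2/q}\le\xi/h$ for $\xi\ge\tau$ to bound it by $2(x_T-x_{T'})^2/h$. In both cases (4.7) gives (4.9).

By (4.8) and (4.9), the total variation of $\Psi$ in $G$ is $o(\Lambda)$. On the other hand, by (4.6), $\Psi$ vanishes on a set of measure at least $c$. On another set of measure at least $c$,

$$
\Psi\ge\Phi(r^{q/2})=\frac q2\int_{K^{2/q}t}^r s^{\frac{3q}2-2}\,ds\ge c\Lambda
$$

for small $h$. The Poincaré inequality in $BV(G)$ then bounds the total variation from below by $c\Lambda$, a contradiction. □

## 5 Examples

Both examples can be set in any domain satisfying (A1) and (A2), for instance the unit square or cube. They apply to every $q\in(0,1)$.

**Example 5.1.** We construct data for which (4.1) holds. Let $\beta>0$ be arbitrary, $v=0$, $\gamma^\dagger=\underline\gamma=1$ and $\overline\gamma=1+r$ with $r\le1$. The constants in Lemma 2.2 are then uniform in $r$.

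Let $p_0$ solve $a_1(p_0,\phi)=-\int_{\Gamma_c}\phi$ for all $\phi\in H^1(\Omega)$. It is continuous by (A2), and $\int_Gp_0<0$. Choose $x_0\in G$ and $\mu>0$ with $p_0(x_0)<-\mu$. Take $z\in C_c^\infty(G)$ with $0\le z\le1=z(x_0)$, and with support so small that

$$
\|zp_0\|_{L^1(G)}<q\mu|G|.
$$

Put $f=-|\Omega|^{-1}\int_Gz$. Let $u_0$ solve $-\nabla\cdot(\alpha\nabla u_0)=f$ with flux $z$ on $\Gamma_i$ and flux $0$ on $\Gamma_c$. Set

$$
u_a=u_0+z,\qquad g^\delta=u_0+1,\qquad\lambda=\mu r^{1-q}.
$$

Then $u(1)=u_0$ and $\psi(1)=zp_0$.

By approximating the indicator function of $\{zp_0<-\mu\}$, we find a smooth $\zeta$ with $0\le\zeta\le1$ and $\int_G(zp_0\zeta+\mu\zeta^q)<0$. For small $r$,

$$
J(1+r\zeta)-J(1)=r\int_G(zp_0\zeta+\mu\zeta^q)+O(r^2)<0 .
$$

Thus $\gamma^\dagger$ is not a minimizer.

Now let $1+w$ be a minimizer. Compare it with $1+(w-s)_+$, divide by $s$ and let $s\to0$. Since $0\le w\le r$, Lemma 2.2 gives

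$$
q\mu\,|\{w>0\}|\le\lambda q\int_{\{w>0\}}w^{q-1}\le\|\psi(1+w)\|_{L^1}\le\|zp_0\|_{L^1}+Cr .
$$

Hence $|\{w>0\}|<|G|$ for small $r$, and (4.1) holds.

**Example 5.2.** The order $h^{2q}$ in Theorem 3.4 (ii) cannot be improved. Let $\gamma^\dagger\in\mathcal A$ be a constant plus a nonzero function in $C_c^\infty(G)$. Let $g^\delta=u(\gamma^\dagger)|_{\Gamma_c}$, and assume that

$$
\beta\|\Delta\gamma^\dagger\|_{L^\infty}(\overline\gamma-\underline\gamma)^{1-q}\le\lambda/2.
$$

For $\gamma^\dagger+w\in\mathcal A$, integration by parts gives

$$
J(\gamma^\dagger+w)-J(\gamma^\dagger)\ge\int_G\big(\lambda|w|^q-\beta|\Delta\gamma^\dagger||w|\big)\ge\frac\lambda2\int_G|w|^q .
$$

So $\gamma^\dagger$ is the minimizer. Fix a ball in $G$ on which $|D^2\gamma^\dagger|\ge c$. For small $h$, Taylor's formula and the equivalence of quasi-norms on quadratic polynomials give $\int_T|\ell-\gamma^\dagger|^q\ge ch^{2q}|T|$ for every affine $\ell$ and every element $T$ in this ball. Therefore $J(\gamma_h)-J_*\ge ch^{2q}$ for all $\gamma_h\in\mathcal A_h$.

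## 6 Conclusion

Under (A1) and (A2), the qualitative convergence theorem of [7] has been sharpened to error estimates for the objective value that are uniform in the smoothing parameter. For a constant reference the order is $\rho(h)$, and it is exact for the unsmoothed functional whenever (4.1) holds. For the exponent $q=1/2$ used in most experiments of [7], this order is $h^{5/3}$, and it is preserved if $\epsilon\le h^{10/3}$. A curved reference can lower the order to $h^{2q}$. We have not tracked the dependence of the constants on $\lambda$ and $\beta$, and the rate for the coefficients remains conditional on the growth of the functional near its minimizers.

## References

[1] H. W. Alt and D. Phillips, A free boundary problem for semilinear elliptic equations, *J. Reine Angew. Math.* **368** (1986), 63–107.

[2] H. Antil and D. Wachsmuth, Sparse optimization problems in fractional order Sobolev spaces, *Inverse Problems* **39** (2023), 044001; corrected version arXiv:2204.11456.

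[3] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[4] E. Burman, S. Cen, B. Jin and Z. Zhou, Numerical approximation and analysis of the inverse Robin problem using the Kohn–Vogelius method, arXiv:2506.07370.

[5] E. Burman, M. Knöller and L. Oksanen, A computational method for the inverse Robin problem with convergence rate, arXiv:2509.17571.

[6] M. Carducci and G. Tortone, Smoothness and stability in the Alt–Phillips problem, arXiv:2507.10336.

[7] Q. Fan, Y. Jiao, X. Lu and Z. Sun, $L^q$-regularization for the inverse Robin problem, *J. Inverse Ill-Posed Probl.* (2014), DOI 10.1515/jiip-2013-0071.

[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[9] K. Ito and K. Kunisch, Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost, *SIAM J. Control Optim.* **52** (2014), 1251–1275.

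[10] B. Jin and J. Zou, Numerical estimation of the Robin coefficient in a stationary diffusion equation, *IMA J. Numer. Anal.* **30** (2010), 677–701.

[11] A. Karakhanyan and T. Sanz-Perela, Stable cones in the Alt–Phillips free boundary problem, arXiv:2403.13059.

[12] P. Merino and A. Nenjer, Numerical approximation of regularized non-convex elliptic optimal control problems by the finite element method, arXiv:2209.11384.

[13] R. H. Nochetto, Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries, *Numer. Math.* **54** (1988), 243–255.

[14] D. Phillips, A minimization problem and the regularity of solutions in the presence of a free boundary, *Indiana Univ. Math. J.* **32** (1983), 1–17.

[15] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, Providence, 2010.

[16] P. Sternberg and K. Zumbrun, Connectivity of phase boundaries in strictly convex domains, *Arch. Ration. Mech. Anal.* **141** (1998), 375–400.

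[17] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, Oxford, 2013.

[18] B. Vexler, A priori error estimates for finite element discretization of semilinear elliptic equations with non-Lipschitz nonlinearities, arXiv:2411.06926.

[19] M. Winkler, Error estimates for the finite element approximation of bilinear boundary control problems, arXiv:1901.03612.
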